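\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\Delta_\eta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Decoupled Reward Modeling in Private\\ Reinforcement Learning from Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
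\maketitle

\begin{abstract}
Reinforcement learning from human feedback can be made differentially private by releasing a private reward model and computing the policy from it. We determine how much is lost when the reward stage ignores the policy problem. First, we give a $d$-dimensional linear problem, with three responses per prompt and a uniform reference policy, whose minimax suboptimality gap has order $\eta/n+\eta/(n\eps)^2$. The best method that accesses the data only through the Bradley--Terry loss has gap of order $\eta/n+\eta d/(n\eps)^2$, whatever post-processing follows. In large samples, and when the law of the compared features is public, the factor $d$ is the largest possible up to a logarithm. Second, suppose that the release precedes the choice of the regularization parameter $\eta\in[\eta_-,\eta_+]$. If $C$ is the coverage constant and $K=\log C\cdot\log\frac{\eta_++\log C}{\eta_-+\log C}$, then multiplying the privacy budget by $\widetilde O(\sqrt{1+K})$ suffices for every bounded reward class, and a factor $\Omega(\sqrt K)$ can be necessary for linear rewards. Both separations disappear without privacy.
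\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) adapts a language model using comparisons between responses. A reward model is fitted to the comparisons, and a reference policy is then tilted toward high reward, to an extent set by a regularization parameter $\eta$. The prompts and comparisons often come from users, which makes differential privacy (DP) a natural requirement.

\citet{cho2026} propose to spend the whole privacy budget on fitting the reward. They run DP-SGD on the Bradley--Terry loss, and obtain the policy by Gibbs tilting or Best-of-$N$ selection. For $d$-dimensional linear rewards they bound the suboptimality gap by $\widetilde O(\eta d/n+\eta d/(n\eps)^2)$, with constants that depend on the conditioning of the features. They also give a lower bound for a worst-case feature map.

The reward learner in that analysis ignores the policy problem in two ways. It sees each record only through its loss function, and it does not use $\eta$. Without privacy this is harmless, since the likelihood retains all the information about the reward. A private learner, however, must decide which aspects of the reward to estimate well. This raises a question that worst-case rates do not answer: on a given problem, how much better can a learner do if it looks ahead to the policy? We answer it for both restrictions.

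\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Using only the loss costs a factor $d$.} We construct a problem that satisfies the four assumptions of \citet{cho2026}, with coverage constant $3$ and any $\eta\ge8\log d$. Its minimax gaps are, up to universal constants,
\[
\frac{\eta}{n}+\frac{\eta}{n^2\eps^2}\quad\text{over all private methods},\qquad
\frac{\eta}{n}+\frac{\eta d}{n^2\eps^2}\quad\text{over loss-based methods}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The better rate is attained by spending half of the budget on the prompts. For Best-of-$N$ selection the same problem gives a factor $\sqrt d$. Conversely, when the law of the compared features is public, a loss-based method is always within $O(d\log(2/\delta))$ of optimal in large samples (Theorem~\ref{thm:d}).

\item \textbf{Not knowing $\eta$ costs a factor $\sqrt K$ in the budget.} For a range $[\eta_-,\eta_+]$ and a coverage constant $C$, put
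\begin{equation}\label{eq:K}
K=\log C\cdot\log\frac{\eta_++\log C}{\eta_-+\log C}.
\end{equation}
We construct a linear problem in which every release made before $\eta$ is chosen loses a factor $\Omega(K)$ in the gap, or $\Omega(\sqrt K)$ in the privacy budget. A black-box reduction, valid for every bounded reward class, matches the latter factor up to $\sqrt{\log(2/\delta)}$ (Theorem~\ref{thm:K}). It rests on a lemma that moves an arbitrary learned policy to a nearby value of $\eta$ and multiplies its gap by at most $8e$.
\end{itemize}

\subsection{Related Work}

\noindent\textbf{Private preference learning.} The fast $1/n$ rate for KL-regularized RLHF is analyzed by \citet{zhao2024}. Label privacy has been studied for reward estimation \citep{chowdhury2024}, for the regularized objective \citep{wu2025}, and for direct preference optimization \citep{jiang2026}. \citet{jain2026} add privacy at inference time. We use the model of \citet{cho2026}, which protects whole records. We know of no earlier separation between loss-based and unrestricted private RLHF, or bound on the privacy cost of postponing the choice of $\eta$.

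\noindent\textbf{One private release for many tasks.} It is well known that tailoring noise to a task helps \citep{li2010}, and that $k$ private tasks can require $\sqrt k$ times the data needed for one \citep{bun2014,bun2016}. Closest to our lower bounds is the indexed mean estimation problem of \citet{aliakbarpour2024}, in which each task needs one coordinate of a common vector. \citet{asi2025} study private estimation of a single coordinate. Our contribution is to show how many such tasks can be hidden in a single RLHF problem with good coverage. Once they are hidden, we apply the score attack of \citet{cai2023}, which builds on \citet{dwork2015}. \citet{chen2025} show that information-weighted private regression is optimal for all quadratic losses at once, up to factors polynomial in $d$. Theorem~\ref{thm:d} adapts their weighting to the policy gap and tracks that factor.

\noindent\textbf{Changing the regularization after training.} \citet{liu2024} change $\eta$ by raising the density ratio of a trained policy to a power. Lemma~\ref{lem:transfer} is an error guarantee for a truncated form of their rule. The grid of values of $\eta$ that we use has the form of the annealing schedule of \citet{bezakova2008}.

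\subsection{Paper organization and notation}

Section~\ref{sec:prelim} defines the model and the two forms of decoupling. Section~\ref{sec:construction} gives the constructions and our learner. Section~\ref{sec:theory} states the bounds, and Section~\ref{sec:discussion} discusses their scope. The longer proofs are in the Supplementary Materials.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to universal constants. The Euclidean norm is $\|\cdot\|$, and $\|v\|_M^2=v^\top Mv$. Throughout, $\eps\in(0,1)$ and
\[
\zeta^2=\frac1n+\frac1{n^2\eps^2}.
\]

\section{Preliminaries}\label{sec:prelim}

\subsection{Reinforcement Learning from Human Feedback}

Each prompt has a finite set of responses, on which the reference policy $\pi_0$ is positive. The data are $n$ independent records $(x,a^1,a^2,y)$. The prompt $x$ has law $d_0$, and $a^1,a^2$ are independent draws from $\pi_0(\cdot\mid x)$. The reward is $r_\theta=\ip{\theta}{\phi}$, and the label follows the Bradley--Terry model:
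\[
\psi=\phi(x,a^1)-\phi(x,a^2),\qquad y\sim\mathrm{Bern}\big(\sigma(\ip{\theta}{\psi})\big),\qquad \sigma(t)=(1+e^{-t})^{-1}.
\]
As in \citet{cho2026}, we have $\|\phi\|\le L$, $\|\theta\|\le R$ and $\E\psi\psi^\top\succeq\lambda I$ with $\lambda>0$. A policy $\pi$ has \emph{coverage} $C$ if $\pi\le C\pi_0$.

The value of $\pi$ is its expected reward minus $\eta^{-1}\E_x\KL(\pi\,\|\,\pi_0)$. It is maximized by the Gibbs policy $\pi_\theta^\eta\propto\pi_0e^{\eta r_\theta}$, and the suboptimality gap of $\pi$ equals
\[
\Gap(\pi)=\eta^{-1}\,\E_{x\sim d_0}\KL\big(\pi(\cdot\mid x)\,\|\,\pi_\theta^\eta(\cdot\mid x)\big).
\]
Differentiating $\KL(\pi^\eta_{\theta+tv}\|\pi^\eta_\theta)$ in $t$ gives the known identity \citep{zhao2024,cho2026}
\begin{equation}\label{eq:gap}
\Gap(\pi^\eta_{\theta+v})=\eta\int_0^1t\;\E_x\Var_{a\sim\pi^\eta_{\theta+tv}(\cdot\mid x)}\ip{v}{\phi(x,a)}\,dt .
\end{equation}

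\subsection{Differential Privacy and Decoupling}

A mechanism $\mathsf M$ is $(\eps,\delta)$-DP if $\mathbb P(\mathsf M(D)\in E)\le e^\eps\mathbb P(\mathsf M(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record. It is \emph{label-DP} if this holds whenever they differ in one label. Our mechanisms protect whole records, and our lower bounds require only label-DP.

A \emph{problem} specifies $\phi$, $\pi_0$, a parameter set $\Theta$, a family $\mathcal D$ of prompt distributions, and a range $[\eta_-,\eta_+]$. All of these are public. The \emph{risk} of a procedure is the supremum of its expected gap over $\theta\in\Theta$, $d_0\in\mathcal D$ and $\eta\in[\eta_-,\eta_+]$. Let $R_n(\eps,\delta)$ be the infimum of the risk over $(\eps,\delta)$-DP algorithms that receive the records and $\eta$.

The Bradley--Terry loss of a record is $\theta\mapsto-\log\sigma(\ip{\theta}{\xi})$, where $\xi=(2y-1)\psi$ is the feature of the winner minus that of the loser.

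\begin{definition}[Decoupled procedures]
Consider a procedure that makes one $(\eps,\delta)$-DP release, of any form, and then computes a policy from the release, $\eta$ and $d_0$. It is \emph{loss-based} if the release is computed from $(\xi_1,\dots,\xi_n)$ and $\eta$. It is \emph{$\eta$-oblivious} if the release is computed from the full records without $\eta$. The corresponding minimax risks are $R_n^{\rm loss}(\eps,\delta)$ and $R_n^{\rm obl}(\eps,\delta)$.
\end{definition}

Giving $d_0$ to the second stage only strengthens our lower bounds. Loss-based procedures include DP-SGD with any clipping or preconditioning computed from the gradients, objective perturbation, and output perturbation. They also include the same methods applied to direct preference optimization over $\{\pi_\theta^\eta\}$, which has the same loss. The procedure analyzed by \citet{cho2026} is both loss-based and $\eta$-oblivious.

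\section{Proposed Construction}\label{sec:construction}

\subsection{Motivation: What the Reward Stage Cannot See}

By \eqref{eq:gap}, a reward error matters only through the responses between which the Gibbs policy is undecided. The reward stage may be unable to tell which responses these are. In the next two examples $e_0,e_j$ are coordinate vectors and $\theta$ is close to $e_0$.

\begin{example}[Reflection]\label{ex:reflect}
Let $\pi_0$ be uniform on three responses with features $e_j,-e_j,-e_0$. The first two compete for first place, so the policy needs $\theta_j$. Now negate all three features. The same two responses compete for last place, and the weight of $\theta_j$ in \eqref{eq:gap} falls to about $e^{-\eta}$. The law of $\psi$ is symmetric, so the two prompts generate exactly the same distribution of losses.
\end{example}

\begin{example}[A window of values of $\eta$]\label{ex:window}
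Take four responses with rewards near $0,0,b,-b$ and reference probabilities proportional to $1,1,e^{-\ell},e^{\ell}$. The last response dominates for small $\eta$, and the third dominates for large $\eta$. The comparison between the first two matters only when $|\eta-\ell/b|\lesssim1/b$. Bounded rewards and coverage $C$ allow $b\le1$ and $\ell\lesssim\log C$. Hence about $K$ disjoint windows fit in $[\eta_-,\eta_+]$.
\end{example}

\subsection{Two Problems}\label{sec:problems}

Fix $d\ge2$ and $8\log d\le\eta_-\le\eta_+$. Put $m=d-1$, and index the coordinates by $0,\dots,m$. Let $u_1,\dots,u_d$ be an orthonormal basis of $\mathbb R^d$ with $\|u_i\|_\infty\le\sqrt{2/d}$, such as the discrete cosine basis. In both problems,
\[
\Theta=\{\theta:\|\theta-e_0\|\le r_0\},\qquad 1/\eta_+\le r_0\le1/4 .
\]
Both have \emph{calibration prompts} $c_1,\dots,c_d$, each of probability $1/(2d)$. At $c_i$, the reference is uniform on three responses with features $u_i/5,\,-u_i/5,\,e_0$. The problems differ in the other half of the prompt distribution. Each has a scale $A\ge1$ that appears in its rates.

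\medskip\noindent\textbf{Problem $\mathcal P_1$ (known $\eta$, unknown prompt distribution).} Let $\eta_-=\eta_+=\eta$, $r_0=1/4$ and $A=\eta$. For $j=1,\dots,m$ there are two prompts with uniform reference and features
\[
x_j:\ \ e_j,\,-e_j,\,-e_0,\qquad\qquad \bar x_j:\ \ -e_j,\,e_j,\,e_0 .
\]
The family is $\mathcal D=\{d_0^1,\dots,d_0^m\}$. The distribution $d_0^k$ puts mass $1/(2m)$ on $x_k$ and on each $\bar x_j$ with $j\ne k$. Every policy has coverage $3$.

\medskip\noindent\textbf{Problem $\mathcal P_2$ (known prompt distribution, a range of $\eta$).} Let $C\ge e^3$, and suppose that $d\le2+K/4$. Put $r_0=1/\eta_+$ and
\[
A=\ell=\tfrac13\min\{\log C,\eta_+\},\qquad \eta_j=\eta_+e^{-(j-1)/\ell},\qquad b_j=\ell/\eta_j\qquad(j=1,\dots,m).
\]
The prompt $x_j$ has probability $1/(2m)$ and four responses, with
\[
\text{features}\ \ \sqrt{b_j}\,e_j,\ -\sqrt{b_j}\,e_j,\ b_je_0,\ -b_je_0,\qquad \pi_0(\cdot\mid x_j)\propto(1,\,1,\,e^{-\ell},\,e^{\ell}).
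\]
Every policy has coverage $(1+e^\ell)^2\le e^{3\ell}\le C$.

We check that $\eta_j\ge\eta_*:=\max\{\eta_-,\ell\}$, so that $\eta_j$ lies in the range and $b_j\le1$. We have
\[
K=\int_{\eta_-}^{\eta_+}\frac{\log C}{\eta+\log C}\,d\eta\le\int_{\eta_-}^{\eta_+}\min\Big\{1,\frac{3\ell}{\eta}\Big\}d\eta\le4\ell\log\frac{\eta_+}{\eta_*}.
\]
In the last step, the part of the integral below $\eta_*$ is present only if $\eta_*=\ell$, and is then at most $\ell\le\ell\log(\eta_+/\ell)$. Since $m-1\le K/4$, we get $\eta_m\ge\eta_*$.

\medskip
In both problems $L=1$ and $R=5/4$. A record compares the first two responses at $c_i$ with probability $1/(9d)$, and then $\psi=\pm2u_i/5$. We may therefore take $\lambda=1/(60d)$. This is the best possible order, because $\lambda\le4L^2/d$ in every problem.

\subsection{Proposed Method: Policy-Aware Private Reward Learning}

Algorithm~\ref{alg} divides the budget among the coordinates according to their importance for the policy. The cube-root allocation is standard for Laplace noise \citep{cormode2012}. Let $\kappa(z)=ze^{-\ell|z-1|}$. Let $g$ equal $5\operatorname{artanh}$ on $[-1/4,1/4]$ and continue along its tangent lines outside. Then $g$ is $6$-Lipschitz and $g'$ is $3$-Lipschitz.

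\begin{algorithm}[htb]
\caption{Policy-Aware Private Reward Learning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Weights.} Set $\omega_0=1$. In $\mathcal P_1$, let $N_j$ count the records with prompt $x_j$, draw $\hat k=j$ with probability proportional to $e^{\eps N_j/4}$, and set $\omega_j=\mathbf 1\{j=\hat k\}+d^{-3}$. In $\mathcal P_2$, set $\omega_j=\kappa(\eta/\eta_j)+d^{-3}$.
\STATE \textbf{Estimate.} Let $S_i$ be the number of times response 1 beats response 2 at $c_i$, minus the number of times response 2 beats response 1. Put $\check\theta=\sum_ig(9dS_i/n)\,u_i$.
\STATE \textbf{Noise.} Add independent Laplace noise of scale $\Gamma/\eps_j$ to each $\check\theta_j$, where
\[
\Gamma=108\sqrt{2d}/n,\qquad \eps_j=\eps\,\omega_j^{1/3}/(2W),\qquad W=\textstyle\sum_{j=0}^m\omega_j^{1/3}.
\]
\STATE \textbf{Output.} Project onto $\Theta$ in the norm $\|v\|_\omega^2=\sum_j\omega_jv_j^2$ to get $\tilde\theta$, and return $\pi^\eta_{\tilde\theta}$.
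\end{algorithmic}
\end{algorithm}

\begin{proposition}[Privacy of the method]\label{prop:privacy}
Algorithm~\ref{alg} is $(\eps,0)$-DP.
\end{proposition}

\begin{proof}
The draw of $\hat k$ is an $(\eps/2,0)$-DP exponential mechanism. Replacing a record changes $(S_i)_i$ by at most $2$ in $\ell_1$ norm, and hence $(g(9dS_i/n))_i$ by at most $108d/n$. Since $\|u_i\|_\infty\le\sqrt{2/d}$, each $\check\theta_j$ changes by at most $\Gamma$. The Laplace releases therefore use a total budget of $\sum_j\eps_j=\eps/2$.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

Write $R_n^{\rm dec}$ for $R_n^{\rm loss}$ in $\mathcal P_1$ and for $R_n^{\rm obl}$ in $\mathcal P_2$. The results on these two problems hold in the following range.

\begin{assumption}[Sample size and privacy level]\label{as}
$\zeta\le1/(\eta_+d^{3/2})$ and $0\le\delta\le\eps/\sqrt d$.
\end{assumption}

\subsection{Upper Bounds on the Suboptimality Gap}

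\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumption~\ref{as}, in both problems, Algorithm~\ref{alg} has risk $\lesssim A\zeta^2$. Moreover,
\[
R_n^{\rm dec}(\eps,0)\lesssim A\Big(\frac1n+\frac{d}{n^2\eps^2}\Big).
\]
\end{theorem}

\noindent\textbf{Proof sketch.} The gap is at most of order $(A/d)\|\tilde\theta-\theta\|_\omega^2$, and $W$ is bounded. In effect, a constant number of coordinates share the whole budget. The decoupled procedure estimates all coordinates equally well.\hfill$\square$

\subsection{Minimax Lower Bounds on the Suboptimality Gap}

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Under Assumption~\ref{as}, in both problems,
\[
R_n(\eps,\delta)\gtrsim A\Big(\frac1n+\frac1{n^2\eps^2}\Big),\qquad
R_n^{\rm dec}(\eps,\delta)\gtrsim A\Big(\frac1n+\frac{d}{n^2\eps^2}\Big).
\]
Both bounds remain true if only label-DP is required.
\end{theorem}

\noindent\textbf{Proof sketch.} There are $m$ tasks, indexed by $d_0^k$ or by $\eta_k$, and a good policy for task $k$ reveals $\theta_k$. A decoupled release has the same law in every task. Running all $m$ second stages on one release therefore estimates every coordinate, which the score attack forbids.\hfill$\square$

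\medskip
The two theorems match up to universal constants. In particular,
\begin{equation}\label{eq:ratio}
R_n^{\rm dec}(\eps,\delta)\asymp d\,R_n(\eps,\delta)\qquad\text{when}\qquad 2\eta_+d^{3/2}/\eps\le n\le\eps^{-2}.
\end{equation}
This range lies inside the privacy-dominated regime of \citet{cho2026}. Privacy becomes negligible at $n\asymp\eps^{-2}$ for Algorithm~\ref{alg}, but only at $n\asymp d\eps^{-2}$ for the best decoupled procedure. In $\mathcal P_2$ we may take $d=2+\lfloor K/4\rfloor$ whenever $\eta_-\ge8\log(2+K/4)$. Without privacy, the same proofs show that both risks have order $A/n$.

The separation persists under Best-of-$N$ selection. A selector receives a prompt and $N$ independent draws from $\pi_0$, and returns one of them. Its \emph{regret} is the expected difference between the largest true reward in the pool and the true reward of its choice.

\begin{corollary}[Best-of-$N$]\label{cor:bon}
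Consider $\mathcal P_1$ under Assumption~\ref{as}, with $N\ge10\log d$. Selecting by the reward $r_{\tilde\theta}$ of Algorithm~\ref{alg} has worst-case regret $\lesssim\zeta/\sqrt d$. Every selector computed from a loss-based release and $d_0$ has worst-case regret $\gtrsim1/(n\eps)$.
\end{corollary}

\subsection{Optimality of the Separations}

We first show that the factor $d$ cannot be enlarged by more than a logarithm. The hypothesis that $\psi$ has a common, and therefore public, law holds in both of our problems.

\begin{theorem}[The price is at most $d$]\label{thm:d}
Consider any linear problem in which $\Theta$ is a Euclidean ball of radius $r_0>0$ and $\psi$ has the same law under all $d_0\in\mathcal D$. Let $0<\delta\le\eps$ and $\Lambda=\log(2/\delta)$. Suppose that $\Lambda\zeta^2$ is below a positive threshold depending only on $(d,\lambda,L,R,r_0,\eta_+)$. Then there is an $(\eps,\delta)$-DP estimator $\tilde\theta$, both loss-based and $\eta$-oblivious, such that for every $d_0$ and $\eta$,
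\[
\sup_{\theta\in\Theta}\E\,\Gap(\pi^\eta_{\tilde\theta})\le c\,d\,\Lambda\;\inf_{\mathsf A}\sup_{\theta\in\Theta}\E\,\Gap(\mathsf A(D)).
\]
The infimum is over $(\eps,\delta)$-label-DP algorithms that know $d_0$ and $\eta$, and $c$ depends only on $RL$.
\end{theorem}

We next show that no construction can do much better than the windows of Example~\ref{ex:window}. The main tool converts a policy for $\eta$ into a policy for $(1+t)\eta$ without knowledge of the reward.

\begin{lemma}[Transfer between regularization levels]\label{lem:transfer}
Let $r$ be any reward whose Gibbs policy at $\eta$ has coverage $C\ge e$, and let $0\le t\le1/\log C$. For an arbitrary policy $\hat\pi$, define at each prompt
\[
\hat\pi'\ \propto\ \hat\pi\cdot\min\{\hat\pi/\pi_0,\,C\}^t .
\]
Then $\Delta_{(1+t)\eta}(\hat\pi')\le8e\,\Gap(\hat\pi)$.
\end{lemma}

\begin{theorem}[The price is at most $\sqrt K$ in the budget]\label{thm:K}
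Replace $\mathcal D\times\Theta$ by an arbitrary set of pairs $(d_0,r)$, with $r$ not necessarily linear. Suppose that rewards at the same prompt differ by at most $B\ge1$, that $\eta_-\ge1$, and that the optimal policies for $\eta\in[\eta_-,\eta_+]$ have coverage $C\ge e$. Put $J=1+\lfloor4BK\rfloor$. Then for all $n$ and all $\delta\in(0,1)$,
\[
R_n^{\rm obl}(\eps,\delta)\le8e\;R_n\Big(\frac{\eps}{\sqrt{8J\log(2/\delta)}},\ \frac{\delta}{2J}\Big).
\]
The second stage does not use $d_0$.
\end{theorem}

To compare this with the lower bound, take $\mathcal P_2$ with $d=2+\lfloor K/4\rfloor$, where $B=5/2$. Let $\eps$ and $\eps'$ both satisfy the condition in \eqref{eq:ratio}. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the relation $R_n^{\rm obl}(\eps,\delta)\lesssim R_n(\eps',\delta')$ with $\delta\le\eps/\sqrt d$ forces $\eps\gtrsim\sqrt K\,\eps'$. The budget factor in Theorem~\ref{thm:K} is therefore optimal up to $\sqrt{\log(2/\delta)}$. It has two main regimes.

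\begin{itemize}
\item \textbf{Good coverage ($\log C\le\eta_-$).} Here $K\asymp\log C\cdot\log(\eta_+/\eta_-)$, so postponing the choice of $\eta$ costs only logarithmic factors.
\item \textbf{Weak coverage ($\log C\ge\eta_+$).} Here $K\asymp\eta_+-\eta_-$, so the budget must grow as the square root of the length of the range.
\end{itemize}

\section{Discussion and Conclusion}\label{sec:discussion}

Algorithm~\ref{alg} still releases a linear reward and applies the Gibbs tilt, so it fits the general template of \citet{cho2026}. Our lower bounds concern the information used to train that reward. A reward stage that sees only the loss can forfeit a factor $d$, and one that does not see $\eta$ can forfeit a factor $K$. A better optimizer or decoder cannot recover either factor. These are comparisons on a fixed problem, and so they are consistent with lower bounds for a worst-case feature map.

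The results have several limitations. The examples are constructed, their parameter balls are not centered at the origin, and the separations require small $\eps$. We do not claim that they occur for the features of a trained language model. Theorem~\ref{thm:d} is a large-sample statement and assumes a public law of $\psi$. The release in Theorem~\ref{thm:K} is a list of policies, and we do not know whether a single reward function always achieves the same guarantee. The logarithmic factors in $1/\delta$ in these two theorems also remain open.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $d_0$, $\eta$ and $\theta$. In $\mathcal P_1$, let $d_0=d_0^k$, and let $\omega$ denote the \emph{correct} weights, obtained when $\hat k=k$. In $\mathcal P_2$, put $z_j=\eta/\eta_j$.

\medskip\noindent\textbf{Step 1. The weights satisfy $W\le21$.}
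In $\mathcal P_1$ we have $W\le3$. In $\mathcal P_2$, since $\ell\ge1$, the function $\kappa$ increases on $(0,1]$ and decreases on $[1,\infty)$, with $\kappa(1)=1$. The points $\log z_j$ have spacing $1/\ell$, so
\[
\sum_{j=1}^m\kappa(z_j)^{1/3}\le2+\ell\int_0^\infty z^{-2/3}e^{-\ell|z-1|/3}dz\le2+3\ell e^{-\ell/6}+6\cdot2^{2/3}\le19 .
\]
Here we split the integral at $z=1/2$. The weight $\omega_0$ and the terms $d^{-3}$ add at most $2$ to $W$. In both problems it also follows that $\sum_j\omega_j\lesssim1$.

\medskip\noindent\textbf{Step 2. The gap is controlled by the weighted norm.}
We claim that if $\theta+v\in\Theta$, then
\begin{equation}\label{eq:weighted}
\Gap(\pi^\eta_{\theta+v})\lesssim(A/d)\,\|v\|_\omega^2 .
\end{equation}
Every parameter in \eqref{eq:gap} lies in $\Theta$. If a policy puts mass at most $q$ outside a response $a_*$, then the variance in \eqref{eq:gap} is at most $q\max_a\ip{v}{\phi(x,a)-\phi(x,a_*)}^2$.

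At $c_i$ and at $\bar x_j$, the response with feature $e_0$ has reward at least $3/4$, and the others have reward at most $1/4$. We may thus take $q=2e^{-\eta/2}$. The calibration prompts contribute at most
\[
\frac\eta2\cdot\frac1{2d}\sum_{i=1}^d4e^{-\eta/2}\big(v_0^2+\ip{u_i}{v}^2\big)=\eta e^{-\eta/2}\Big(v_0^2+\frac{\|v\|^2}{d}\Big)\le\frac6d\|v\|_\omega^2 ,
\]
because $\eta e^{-\eta/2}\le\eta e^{-\eta/8}d^{-3}\le3d^{-3}$ and $\omega_j\ge d^{-3}$.

In $\mathcal P_1$, the prompt $x_k$ contributes at most $\eta(v_0^2+v_k^2)/(4m)$. Each $\bar x_j$ contributes at most $\eta d^{-4}(v_0^2+v_j^2)/m$. Summing gives \eqref{eq:weighted}.

In $\mathcal P_2$, the Gibbs weights at $x_j$ for the parameter $e_0$ are $1,1,e^{\ell(z_j-1)},e^{-\ell(z_j-1)}$. Moving the parameter within $\Theta$ changes each log-weight by at most $\eta r_0\le1$. We may thus take $q=3e^2e^{-\ell|z_j-1|}$. The squared differences are at most $4b_j(v_0^2+v_j^2)$, and $\eta b_j=\ell z_j$. Hence $x_j$ contributes at most $3e^2\ell\,\kappa(z_j)(v_0^2+v_j^2)/m$. Summing and using Step~1 gives \eqref{eq:weighted}.

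\medskip\noindent\textbf{Step 3. Sampling error.}
The variable $9dS_i/n$ has mean $\tanh(\ip{u_i}{\theta}/5)\in[-1/4,1/4]$ and variance at most $9d/n$. Since $g'$ is $3$-Lipschitz,
\[
\big|\E g(9dS_i/n)-\ip{u_i}{\theta}\big|\le27d/(2n).
\]
The squared bias of each $\check\theta_j$ is therefore $\lesssim d^3/n^2\le d/n$, as Assumption~\ref{as} gives $n\ge d^2$. By the sensitivity bound in Proposition~\ref{prop:privacy} and the Efron--Stein inequality, $\Var\check\theta_j\le n\Gamma^2\lesssim d/n$. Thus $\E\|\check\theta-\theta\|_\omega^2\lesssim d/n$.

\medskip\noindent\textbf{Step 4. Risk of Algorithm~\ref{alg}.}
With the correct weights, the noise has expected squared $\omega$-norm
\[
\sum_j2\omega_j\Gamma^2/\eps_j^2=8\Gamma^2W^3/\eps^2\lesssim d/(n\eps)^2 .
\]
Projection onto $\Theta$ does not increase the $\omega$-distance to $\theta$.

In $\mathcal P_1$ we must also account for the event $\hat k\ne k$. We have $N_j=0$ for $j\ne k$, and $N_k$ is binomial with parameters $n$ and $1/(2m)$. Put $z=n\eps/d\ge\sqrt d$. Since $1-e^{-\eps/4}\ge\eps/5$,
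\[
\mathbb P(\hat k\ne k)\le m\,\E e^{-\eps N_k/4}\le de^{-z/10}\le\frac{z^8e^{-z/10}}{(n\eps)^2}\lesssim\frac1{(n\eps)^2}.
\]
On this event $\|\tilde\theta-\theta\|_\omega^2\le1$. Off it, the output agrees with that of the algorithm run with the correct weights. In both problems, therefore,
\begin{equation}\label{eq:mse}
\E\|\tilde\theta-\theta\|_\omega^2\lesssim d\zeta^2 ,
\end{equation}
and \eqref{eq:weighted} gives the first claim.

\medskip\noindent\textbf{Step 5. A decoupled procedure.}
Release $\check\theta+\sum_iZ_iu_i$, where the $Z_i$ are independent Laplace variables of scale $108d/(n\eps)$. This is $(\eps,0)$-DP by the $\ell_1$ bound in Proposition~\ref{prop:privacy}, and it does not use $\eta$. In $\mathcal P_1$ it is loss-based. Indeed, the records counted by $S_i$ are exactly those with $\xi=\pm2u_i/5$, since a record counted by no $S_i$ has $\xi=0$ or $\|\xi\|\ge4/5$.

Each coordinate of the release has mean squared error $\lesssim d/n+d^2/(n\eps)^2$. The second stage knows $\omega$, projects onto $\Theta$ in $\|\cdot\|_\omega$, and returns the Gibbs policy. Now \eqref{eq:weighted} gives the second claim.\qed

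\subsection{Proof of Theorem~\ref{thm:lower}}

By \emph{task $k$} we mean $(d_0^k,\eta)$ in $\mathcal P_1$ and $(d_0,\eta_k)$ in $\mathcal P_2$. We use only parameters $\theta=(1,\vartheta)$ with $\vartheta\in\mathbb R^m$. Let $\psi^\circ$ consist of coordinates $1,\dots,m$ of $\psi$. Since $\E\psi\psi^\top\preceq2\E\phi\phi^\top$, in every task
\begin{equation}\label{eq:cov}
\E\psi^\circ\psi^{\circ\top}\preceq\Big(\frac1{25d}+\frac1m\Big)I\preceq\frac2mI .
\end{equation}

\noindent\textbf{Step 1. A policy for task $k$ estimates $\vartheta_k$.}
Let $|\vartheta_k|\le\alpha\le1/\eta_+$, and let $\eta$ be the regularization parameter of task $k$. Put $\beta=\sqrt{A\eta}\le\eta_+$. At $x_k$, the optimal policy gives the first two responses weights $e^{\pm\beta\vartheta_k}$. The remaining responses have a total weight $\nu\in[0,2]$ that does not depend on $\vartheta$. The difference between the first two probabilities is $h(\vartheta_k)$, where for $|t|\le\alpha$
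\[
h(t)=\frac{2\sinh\beta t}{2\cosh\beta t+\nu},\qquad h'(t)=\frac{\beta(4+2\nu\cosh\beta t)}{(2\cosh\beta t+\nu)^2}\ge\frac\beta7 .
\]
Given a policy $\pi$, let $t_k\in[-\alpha,\alpha]$ make $h(t_k)$ closest to $\pi(1\mid x_k)-\pi(2\mid x_k)$. Then $\beta|t_k-\vartheta_k|/7$ is at most the $\ell_1$ distance between $\pi$ and the optimal policy at $x_k$. Pinsker's inequality gives
\begin{equation}\label{eq:reduce}
\Gap(\pi)\ge\frac1{2m\eta}\cdot\frac{\beta^2}{98}(t_k-\vartheta_k)^2=\frac{A}{196\,m}(t_k-\vartheta_k)^2 .
\end{equation}

\noindent\textbf{Step 2. A bound for all procedures.}
Fix task $1$, put $\alpha=\sqrt m\,\zeta/4\le1/\eta_+$, and consider $\theta=e_0\pm\alpha e_1$. Apply Lemma~\ref{lem:test} with $\mathcal S=\mathbb R^d$ and with $\mathcal S=\emptyset$. By \eqref{eq:cov}, the two output laws are at total variation distance at most
\[
\alpha\sqrt{2/m}\,\min\{\sqrt n,n\eps\}\le\frac{2\alpha}{\sqrt m\,\zeta}=\frac12 .
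\]
The average of $\E(t_1-\vartheta_1)^2$ over the two parameters is therefore at least $\alpha^2/4$. By \eqref{eq:reduce}, the risk is $\gtrsim A\zeta^2$. This holds even when the task is known, so it applies to both $R_n$ and $R_n^{\rm dec}$.

\medskip\noindent\textbf{Step 3. One release is weakly correlated with $\vartheta$.}
Now put $\alpha=m/(30n\eps)$, and draw $\vartheta$ uniformly from $[-\alpha,\alpha]^m$. Assumption~\ref{as} gives $\alpha\sqrt m\le1/\eta_+$, so $\theta\in\Theta$. We claim that, for data from any fixed task, every $(\eps,\delta)$-label-DP output $s\in[-1,1]^m$ satisfies
\begin{equation}\label{eq:corr}
\E\ip{s}{\vartheta}\le m\alpha/10 .
\end{equation}
Let $\tau_j=(\alpha^2-\vartheta_j^2)/2$ and $p_i=\sigma(\ip{\theta}{\psi_i})$. The score for $\vartheta$ is $\sum_i(y_i-p_i)\psi_i^\circ$. Integration by parts gives
\[
\E\ip{s}{\vartheta}=\sum_{j=1}^m\E\big[\tau_j\,\partial_j\E(s_j\mid\vartheta)\big]=\sum_{i=1}^n\E\big[(y_i-p_i)f_i\big],\qquad f_i=\sum_{j=1}^m\tau_js_j\psi^\circ_{ij}.
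\]
The vector $(\tau_js_j)_j$ has norm at most $\alpha^2\sqrt m/2$, so $|f_i|\le\alpha^2\sqrt m$.

Condition on $\vartheta$ and on all the data except $y_i$. Let $\E_1$ and $\E_0$ denote expectation over the output when $y_i=1$ and $y_i=0$. Applying label-DP to the positive and negative parts of $f_i$ gives
\[
\E_1f_i-\E_0f_i\le(e^\eps-1)\big(\E_0|f_i|+\E_1|f_i|\big)+2\delta\alpha^2\sqrt m .
\]
The conditional mean of $(y_i-p_i)f_i$ is $p_i(1-p_i)$ times the left side. Since $p_i(1-p_i)\le\min\{p_i,1-p_i,1/4\}$ and $e^\eps-1\le2\eps$, we obtain
\[
\E\big[(y_i-p_i)f_i\big]\le2\eps\,\E|f_i|+\delta\alpha^2\sqrt m/2 .
\]

Let $\hat\Sigma=n^{-1}\sum_i\psi_i^\circ\psi_i^{\circ\top}$. We have $\E\|\hat\Sigma-\E\hat\Sigma\|_F^2\le16/n$ and $n\ge m^2$, so \eqref{eq:cov} gives $\E\|\hat\Sigma\|_{\rm op}\le6/m$. By Cauchy--Schwarz,
\[
\sum_i\E|f_i|\le n\,\frac{\alpha^2\sqrt m}{2}\,\E\|\hat\Sigma\|_{\rm op}^{1/2}\le\frac{\sqrt6}{2}\,n\alpha^2 .
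\]
Using $\delta\sqrt m\le\eps$, we conclude that $\E\ip{s}{\vartheta}\le(\sqrt6+\frac12)n\eps\alpha^2\le3n\eps\alpha^2$. This is \eqref{eq:corr}.

\medskip\noindent\textbf{Step 4. A bound for decoupled procedures.}
The joint law of $\vartheta$ and a decoupled release is the same in all $m$ tasks. In $\mathcal P_2$ this holds because the data do not depend on $\eta$. In $\mathcal P_1$, Example~\ref{ex:reflect} shows that $\psi$ has the same law under every $d_0^k$. The law of $\xi$ is determined by that of $\psi$ and by $\theta$.

Generate one release in task $1$, and run the second stage on it for each task $k$. Let $t_k$ be the estimate that Step~1 extracts from the $k$th policy. The vector $s=(t_k/\alpha)_k$ is a post-processing of the release, so \eqref{eq:corr} gives
\[
\sum_{k=1}^m\E(t_k-\vartheta_k)^2\ge\E\|\vartheta\|^2-2\alpha\,\E\ip{s}{\vartheta}\ge\frac{m\alpha^2}{3}-\frac{m\alpha^2}{5}.
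\]
Thus $\E(t_k-\vartheta_k)^2\ge2\alpha^2/15$ for some $k$. The pair $(t_k,\vartheta)$ has the law that it has when the procedure is run in task $k$. By \eqref{eq:reduce}, the risk is $\gtrsim A\alpha^2/m\asymp Ad/(n\eps)^2$. Together with Step~2, this proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:bon}}

Let $d_0=d_0^k$ and $v=\tilde\theta-\theta$. At $x_k$, the regret is at most $2\max\{|v_0|,|v_k|\}\le2\|v\|_\omega$. At every other prompt, the response with feature $e_0$ is best under both $\theta$ and $\tilde\theta$. It is missing from the pool with probability $(2/3)^N\le d^{-4}$, and the regret is then at most $2\|v\|\le2d^{3/2}\|v\|_\omega$. The total regret is $\lesssim\E\|v\|_\omega/d$, which is $\lesssim\zeta/\sqrt d$ by \eqref{eq:mse}.

For the lower bound, use the prior of Step~3 above. With probability $2/9$, the first two candidates at $x_k$ are responses 1 and 2 in some order. Given this event and the release, let $s_k$ be the probability that the selector for task $k$ returns response 1, minus the probability that it returns response 2. Response 3 has negative reward, so the regret in task $k$ is at least $\E(|\vartheta_k|-s_k\vartheta_k)/(9m)$. As in Step~4, the release has the same law in every task. By \eqref{eq:corr}, the average regret over $k$ is at least $(\alpha/2-\alpha/10)/(9m)\asymp1/(n\eps)$.\qed

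\subsection{Proof of Theorem~\ref{thm:d}}

In this proof, $O(\cdot)$ and $\Omega(\cdot)$ hide constants depending on $(d,\lambda,L,R,r_0,\eta_+)$.

\medskip\noindent\textbf{Step 1. Information weights.}
Put $\gamma=1/(\eps\sqrt n)$. Following \citet{chen2025}, we choose $M\succ0$ such that
\begin{equation}\label{eq:M}
M=\E\big[w(\psi)\psi\psi^\top\big],\qquad w(\psi)=\big(1+\gamma\|\psi\|_{M^{-1}}\big)^{-1}.
\end{equation}
To see that a solution exists, call the right side $F(M)$ and put $\Sigma=\E\psi\psi^\top$. The map $F$ is continuous and monotone in the Loewner order, and $F(\Sigma)\preceq\Sigma$. For small $t>0$ we have $F(tI)\succeq\lambda(1+2L\gamma/\sqrt t)^{-1}I\succeq tI$. The iterates of $F$ started at $\Sigma$ therefore decrease to a positive definite fixed point.

By \eqref{eq:M}, the smallest and largest eigenvalues $m_-$ and $m_+$ of $M$ satisfy
\[
m_-+2L\gamma\sqrt{m_-}\ge\lambda,\qquad m_+\le\min\{4L^2,\ 2L\sqrt{m_+}/\gamma\}.
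\]
Since $(1+\gamma^2)/n=\zeta^2$, every eigenvalue of $M^{-1}/n$ is both $O(\zeta^2)$ and $\Omega(\zeta^2)$.

\medskip\noindent\textbf{Step 2. The estimator.}
Release
\[
T=\frac1n\sum_{i=1}^nw(\xi_i)\xi_i+\mathcal N\Big(0,\frac{8\Lambda}{n}M\Big).
\]
The average has sensitivity at most $2/(n\gamma)=2\eps/\sqrt n$ in $\|\cdot\|_{M^{-1}}$. Hence $T$ is $(\eps,\delta)$-DP by Lemma~\ref{lem:dp}(a). Define the public function
\[
\Phi(\theta)=2\,\E\big[w(\psi)\log\cosh(\ip{\theta}{\psi}/2)\big],
\]
and let $\tilde\theta$ minimize $\Phi(\theta)-\ip{T}{\theta}$ over $\|\theta\|\le2R$. On this ball $\nabla^2\Phi\succeq\mu M$, where $\mu=2\sigma'(4RL)$.

\medskip\noindent\textbf{Step 3. Its risk.}
Fix $d_0$, $\eta$ and a true parameter $\theta^*$. Put $H=\E_x\Cov_{\pi^\eta_{\theta^*}}(\phi)$. Gibbs policies whose parameters are at distance $t$ have density ratios within $e^{\pm2\eta Lt}$, and so their variances agree up to the same factor. In particular, $\frac12e^{-2\eta RL}\lambda I\preceq H\preceq L^2I$.

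Let $Z=T-\nabla\Phi(\theta^*)$ and $v=\tilde\theta-\theta^*$. Then $\E Z=0$ and $\Cov Z\preceq(1+8\Lambda)M/n\preceq10\Lambda M/n$. In the norm $\|\cdot\|_{M^{-1}}$, the centered summands of $T$ are bounded by $2\sqrt n$ and have second moment at most $d$. Expanding the fourth power gives $\E\|Z\|^4_{M^{-1}}=O(\Lambda^2/n^2)$. Strong convexity gives $\|v\|_M\le\|Z\|_{M^{-1}}/\mu$. By Step~1, it follows that $\E\|v\|^4=O(\Lambda^2\zeta^4)$.

Let $Q=\nabla^2\Phi(\theta^*)$, so that $Q^{-1}MQ^{-1}\preceq\mu^{-2}M^{-1}$. If $\|v\|<R$, then $\tilde\theta$ is an interior minimizer and $\nabla\Phi(\tilde\theta)=T$. Taylor's theorem and Cauchy--Schwarz then give $\|Z-Qv\|_{M^{-1}}\le2L\|v\|\,\|v\|_M$, so that $\|v-Q^{-1}Z\|=O(\|v\|^2)$. Thus
\[
\|v\|_H\le\|Q^{-1}Z\|_H+O(\|v\|^2),
\]
and this inequality is trivial if $\|v\|\ge R$.

By \eqref{eq:gap}, the gap is at most $e^2\eta\|v\|_H^2/2$ when $\eta L\|v\|\le1$. Otherwise it is at most $\eta L^2\|v\|^2/2=\eta\,O(\|v\|^4)$. Consequently,
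\begin{equation}\label{eq:blind}
\E\,\Gap(\pi^\eta_{\tilde\theta})\le\frac{10e^2}{\mu^2}\,\eta\Lambda\,\frac{\tr(HM^{-1})}{n}+\eta\,O(\Lambda^2\zeta^4).
\end{equation}
Since $\tr(HM^{-1})/n=\Omega(\zeta^2)$, the first term dominates once $\Lambda\zeta^2$ is small enough.

\medskip\noindent\textbf{Step 4. From an arbitrary policy to a parameter.}
Choose a ball $\mathcal B\subseteq\Theta$ that contains $\theta^*$ and has radius $\min\{r_0,1/(2\eta_+L)\}$. Given a policy $\pi$ with finite gap, let $\hat\theta$ minimize $G(\theta)=\E_x\KL(\pi\|\pi_\theta^\eta)$ over $\mathcal B$. This is a reverse information projection \citep{csiszar2003}. Up to an affine function, $G$ is the expected log-partition function. Hence, for $\theta\in\mathcal B$,
\[
G(\theta)=G(\hat\theta)+\ip{\nabla G(\hat\theta)}{\theta-\hat\theta}+\E_x\KL(\pi^\eta_{\hat\theta}\|\pi^\eta_\theta)\ge\E_x\KL(\pi^\eta_{\hat\theta}\|\pi^\eta_\theta).
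\]
By \eqref{eq:gap}, the gap of $\pi$ at any $\theta\in\mathcal B$ is at least $\eta\|\hat\theta-\theta\|_H^2/(2e^2)$.

\medskip\noindent\textbf{Step 5. A lower bound for every algorithm.}
Choose a basis $v_1,\dots,v_d$ that is orthonormal for $M$ and orthogonal for $H$. Then $\sum_i\|v_i\|_H^2=\tr(HM^{-1})$. Put $\alpha=1/(6\sqrt{nd})$, and consider the $2^d$ points $\bar\theta+\alpha\sum_i\pm v_i$, where $\bar\theta$ is the center of $\mathcal B$. By Step~1 they are within $O(\zeta)$ of $\bar\theta$, so they lie in $\mathcal B$ once $\zeta$ is small enough.

Let $\mathcal S=\{\psi:\gamma\|\psi\|_{M^{-1}}\le1\}$. On $\mathcal S$ we have $w\ge1/2$, so $\E[\ip{v_i}{\psi}^2\mathbf 1_{\mathcal S}]\le2$. Off $\mathcal S$ we have $1/w\le4\gamma^2w\|\psi\|^2_{M^{-1}}$. Moreover, \eqref{eq:M} gives $\E[w\|\psi\|^2_{M^{-1}}]=d$. By Cauchy--Schwarz,
\[
\E\big[|\ip{v_i}{\psi}|\mathbf 1_{\mathcal S^c}\big]\le\|v_i\|_M\big(\E[\mathbf 1_{\mathcal S^c}/w]\big)^{1/2}\le2\gamma\sqrt d .
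\]
By Lemma~\ref{lem:test}, the output laws at two neighboring points of the cube are at total variation distance at most $\alpha\sqrt{n/2}+2\alpha\sqrt{nd}\le1/2$. Averaged over the cube, each coefficient of $\hat\theta$ in the basis $(v_i)$ thus has mean squared error at least $\alpha^2/4$. By Step~4, every label-DP algorithm $\mathsf A$ satisfies
\[
\sup_{\theta\in\Theta}\E\,\Gap(\mathsf A(D))\ge\frac{\eta}{288e^2}\cdot\frac{\tr(HM^{-1})}{nd}.
\]
Comparing with \eqref{eq:blind} and taking the supremum over $\theta^*$ proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Fix a prompt. Let $\pi$ be the optimal policy at $\eta$, and put $\rho=\pi/\pi_0\le C$ and $\hat\rho=\hat\pi/\pi_0$. Define unnormalized measures
\[
p=\hat\pi\min\{\hat\rho,C\}^t\le e\hat\pi,\qquad q=\pi\rho^t\le e\pi .
\]
Normalizing $p$ gives $\hat\pi'$. Normalizing $q$ gives the optimal policy $\pi'$ at $(1+t)\eta$.

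\medskip\noindent\textbf{Step 1. A pointwise comparison.}
For $a,b>0$, let $\mathsf D(a,b)=a\log(a/b)-a+b\ge0$. With $u=\log(a/b)$, we have $\mathsf D(a,b)=a\,f_+(u)=b\,f_-(u)$, where
\[
f_+(u)=u-1+e^{-u}=u^2\!\int_0^1(1-s)e^{-su}ds,\qquad f_-(u)=ue^u-e^u+1=u^2\!\int_0^1se^{su}ds .
\]
The integrals show that $f_+((1+t)u)\le(1+t)^2f_+(u)$ for $u\ge0$, and that $f_-((1+t)u)\le(1+t)^2f_-(u)$ for $u\le0$. Also, $f_+$ is increasing on $[0,\infty)$.

At a given response, let $u=\log(\hat\pi/\pi)$. If $u\ge0$, then $\rho\le\min\{\hat\rho,C\}\le\hat\rho$, so $\log(p/q)\in[u,(1+t)u]$. In this case we use $f_+$ and $p\le e\hat\pi$. If $u<0$, then $\log(p/q)=(1+t)u$, and we use $f_-$ and $q\le e\pi$. In both cases, and by continuity when $\hat\pi=0$,
\[
\mathsf D(p,q)\le e(1+t)^2\,\mathsf D(\hat\pi,\pi).
\]

\noindent\textbf{Step 2. Normalization.}
Let $|p|$ and $|q|$ be the total masses. Summing over the responses gives
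\[
|p|\,\KL(\hat\pi'\|\pi')+\mathsf D(|p|,|q|)=\sum\mathsf D(p,q)\le e(1+t)^2\,\KL(\hat\pi\|\pi).
\]
The set $\{\hat\rho<1/2\}$ has $\hat\pi$-mass at most $1/2$. Since $t\le1$, it follows that $|p|\ge2^{-1-t}\ge1/4$. Therefore $\KL(\hat\pi'\|\pi')\le4e(1+t)^2\KL(\hat\pi\|\pi)$. Divide by $(1+t)\eta$, use $1+t\le2$, and average over the prompt.\qed

\subsection{Proof of Theorem~\ref{thm:K}}

\noindent\textbf{Step 1. The grid.}
Define
\[
\eta^{(1)}=\eta_-,\qquad C_k=\min\{C,\,e^{B\eta^{(k)}}\}\ge e,\qquad \eta^{(k+1)}=\eta^{(k)}\big(1+1/\log C_k\big).
\]
If $\eta^{(k)}\le\eta_+$, the optimal policy at $\eta^{(k)}$ has coverage $C_k$, by the coverage hypothesis and the bound on the rewards. The increments satisfy
\[
\eta^{(k+1)}-\eta^{(k)}=\max\Big\{\frac{\eta^{(k)}}{\log C},\frac1B\Big\}\ge\frac{\eta^{(k)}+\log C}{2B\log C}.
\]
Hence $\log(\eta^{(k)}+\log C)$ increases by at least $1/(4B\log C)$ at each step. By \eqref{eq:K}, at most $J$ grid points lie in $[\eta_-,\eta_+]$.

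\medskip\noindent\textbf{Step 2. The procedure.}
Put $\eps'=\eps/\sqrt{8J\log(2/\delta)}$, and take any $(\eps',\delta/(2J))$-DP algorithm. Run it on the full dataset at each grid point, and release the resulting policies. By Lemma~\ref{lem:dp}(b) with $\delta''=\delta/2$, the release is $(\eps,\delta)$-DP, because
\[
\eps'\sqrt{2J\log(2/\delta)}+2J\eps'^2=\frac\eps2+\frac{\eps^2}{4\log(2/\delta)}\le\eps .
\]
Given $\eta$, let $\eta^{(k)}$ be the largest grid point not exceeding it. Apply Lemma~\ref{lem:transfer} to the $k$th policy, with coverage $C_k$ and $t=\eta/\eta^{(k)}-1\le1/\log C_k$. The expected gap of the result is at most $8e$ times the risk of the chosen algorithm. Taking the infimum over algorithms proves the theorem.\qed

\section{Supporting Lemmas}

The first lemma combines Pinsker's inequality with a coupling argument of the kind used by \citet{acharya2021}.

\begin{lemma}[Private two-point bound]\label{lem:test}
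Let $\mathsf A$ be $(\eps,\delta)$-label-DP with $\delta\le\eps$. Fix $d_0$ and a measurable set $\mathcal S\subseteq\mathbb R^d$. The total variation distance between the output laws of $\mathsf A$ under $\theta$ and $\theta+v$ is at most
\[
\frac14\Big(n\,\E\big[\ip{v}{\psi}^2\mathbf 1\{\psi\in\mathcal S\}\big]\Big)^{1/2}+\frac{n\eps}{2}\,\E\big[|\ip{v}{\psi}|\,\mathbf 1\{\psi\notin\mathcal S\}\big].
\]
\end{lemma}

\begin{proof}
First change the parameter only for the labels with $\psi\in\mathcal S$. Since $\sigma'\le1/4$, the KL divergence between the two laws of the dataset is at most $\frac n8\E[\ip{v}{\psi}^2\mathbf 1\{\psi\in\mathcal S\}]$. Pinsker's inequality gives the first term.

Next change the parameter for the remaining labels. Under a maximal coupling, the expected number of labels that change is at most $\frac n4\E[|\ip{v}{\psi}|\mathbf 1\{\psi\notin\mathcal S\}]$. Each change moves the output law by at most $1-e^{-\eps}+\delta\le2\eps$ in total variation. This gives the second term.
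\end{proof}

\begin{lemma}[{\citealp[Theorems~3.22 and~3.20]{dwork2014}}]\label{lem:dp}
(a) Let a statistic have Euclidean sensitivity at most $s$, and let $\eps\in(0,1)$. Adding $\mathcal N(0,\tau^2I)$ noise with $\tau^2>2s^2\log(1.25/\delta)/\eps^2$ is $(\eps,\delta)$-DP.

(b) For every $\delta''\in(0,1)$, the composition of $J$ mechanisms that are each $(\eps',\delta')$-DP is
\[
\Big(\eps'\sqrt{2J\log(1/\delta'')}+J\eps'(e^{\eps'}-1),\ J\delta'+\delta''\Big)\text{-DP}.
\]
\end{lemma}

\end{document}
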